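# Active Regression for Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In active regression, a learner sees $n$ unlabeled examples, pays for each label that it reads, and must return $d$ parameters whose loss on all the examples is within a factor $1+\varepsilon$ of the optimum. Nearly tight bounds are known for scalar labels and the $\ell_p$ loss. When the labels are vectors and errors are measured in a general norm, the known sampling bounds lose a polynomial factor in $d$ unless the norm is smooth.

We determine the number of labels needed to minimize $\sum_i\|A_ix-b_i\|_i^p$ for arbitrary norms, up to a factor that depends only on $p>1$. With a single batch of queries it is $\Theta(d/\varepsilon^{1+p/2})$ for $p\le2$ and $\Theta(d^{p/2}/\varepsilon^p)$ for $p\ge2$. Adaptive queries do not help, except possibly when $p>2$ and $\varepsilon$ is superpolynomially small in $d$. We also obtain tight bounds for norms that are uniformly convex of power type. In particular, scalar $\ell_p$-regression takes $\Theta(d/\varepsilon)$ labels for $1<p\le2$ and $\Theta(d^{p/2}/\varepsilon^{p-1})$ labels for $p\ge2$. This removes all the logarithmic factors from the known bounds for $p\neq2$.

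## 1 Introduction

In many regression tasks the inputs are free and the labels are expensive. A label may be the outcome of an experiment or a simulation, and it is often a vector, a matrix or a discretized function. The application then dictates how errors are measured: by the worst coordinate, by total variation, by the operator norm, and so on. We wish to fit a linear model while paying for as few labels as possible, without any assumption on how they were generated.

**Sample and solve.** The usual method assigns a probability to each example, draws a sample, and minimizes the reweighted loss of that sample. Its analysis rests on a *sparsifier*: the sample must preserve the size of every prediction that the model can make. For scalar labels this method is optimal up to logarithmic factors [5, 6, 18, 19, 24].

**The smoothness barrier.** For sums of squared norms, sparsifiers of size nearly linear in $d$ are known when the norms are uniformly smooth. Without smoothness, Jambulapati, Lee, Liu and Sidford [14] obtain size $\tilde O(d^{3/2})$, and they ask whether the assumption can be dropped. The same gap appears in active regression, even if we only want a constant-factor approximation.

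### 1.1 Problem Statement

We ask how many labels are needed when nothing is assumed about the norms.

**Definition 1 (Active regression).** Fix $p>1$. A *design* consists of finite-dimensional real normed spaces $(Y_i,\|\cdot\|_i)$ and linear maps $A_i:\mathbb R^d\to Y_i$, for $i\in[n]$. Given labels $b_i\in Y_i$, let
$$F(x)=\sum_{i=1}^n\|A_ix-b_i\|_i^p,\qquad \mathrm{OPT}=\min_{x\in\mathbb R^d}F(x).$$
An *$\varepsilon$-learner with $T$ labels* is a randomized algorithm that knows the design, reads at most $T$ labels, and returns $\hat x$. For every choice of labels, it must satisfy $F(\hat x)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $9/10$. It is *non-adaptive* if it decides which labels to read before seeing any of them.

The dependence on $\varepsilon$ turns out to be governed by the following parameter.

**Definition 2 (Convexity exponent).** Let $\max\{2,p\}\le r<\infty$ and $\kappa>0$. A design is *$r$-convex with constant $\kappa$* if the norm $\|y\|=(\sum_i\|y_i\|_i^p)^{1/p}$ on $Y_1\times\dots\times Y_n$ satisfies
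$$\left\|\tfrac{u+v}{2}\right\|\le1-\kappa\|u-v\|^r\qquad\text{whenever }\|u\|,\|v\|\le1.$$
By convention, every design is $\infty$-convex, and $1/\infty=0$.

## 2 Related Work

**Scalar labels.** Chen and Price [6] proved that $\Theta(d/\varepsilon)$ labels are necessary and sufficient for least squares. Musco, Musco, Woodruff and Yasuda [18] obtained $\tilde O(d/\varepsilon)$ for $1<p<2$, and Woodruff and Yasuda [24] obtained $\tilde O(d^{p/2}/\varepsilon^{p-1})$ for $p>2$. Both papers give lower bounds that match up to polylogarithmic factors. For $p=1$, which we do not treat, the answer is $\tilde\Theta(d/\varepsilon^2)$ [5, 19].

**Vector labels.** Sampling schemes for labels in a Hilbert space are given in [1], and sparsifiers for sums of powers of $\ell_s$ norms are given in [14, 17]. For general norms, Theorem 1.3 of [14] gives sparsifiers of size $\tilde O(d^{\max\{1,p/2\}})$ at constant accuracy, assuming uniform smoothness. Theorem 1.7 of [14] removes this assumption for $p\le2$, at size $\tilde O(d^{2-1/p})$. The sampling is unbiased, so Markov's inequality and the triangle inequality turn these sparsifiers into constant-factor learners. For $p=1$, sparsifiers of size $O(d/\varepsilon^2)$ were found recently [2, 20].

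**Ellipsoids and sampling.** Clarkson [8] derived sampling probabilities for $\ell_1$-regression from an ellipsoid fitted to a level set of the loss. Tukan, Maalouf and Feldman [23] extended this technique to sums of powers of convex homogeneous functions. The particular ellipsoid that we use is that of Lewis [16], in the block form of [14, Section 4]. We also use a randomized one-sided form of the barrier method of [3], as in [7]; see also [6].

**Online learning.** Online methods can learn where uniform convergence fails [21], and preconditioned stochastic gradient descent was applied to $\ell_p$-regression in [25]. Our online guarantee is a relative loss bound of the kind proved for least squares in [4]. Its proof combines a power potential, as in [11], with a growing second-moment matrix, as in [13]. Restarting to exploit uniform convexity is standard [15], and a related iteration appears in [18].

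## 3 Our contribution

Throughout the paper, let
$$\alpha=\max\left\{1+\frac p2,\;p\right\}-\frac pr .$$
We provide:

(i) A non-adaptive $\varepsilon$-learner with $O(d^{\max\{1,p/2\}}\varepsilon^{-\alpha})$ labels for every $r$-convex design, including $r=\infty$; see Theorem 9. The bound has no logarithmic factors, requires no smoothness, and does not depend on $n$ or on the dimensions of the labels.

(ii) A matching lower bound for every $p$ and $r$, with labels in the plane; see Theorem 10.

(iii) By (i) and (ii), the optimal number of labels for arbitrary norms. For squared norms, $\Theta(d/\varepsilon^2)$ labels give a $(1+\varepsilon)$-approximation, where previously $\tilde O(d^{3/2})$ labels gave a constant factor; see Corollary 11.

(iv) The optimal number of labels, up to constants, for scalar $\ell_p$-regression and for labels in $\ell_s$ or Schatten spaces; see Corollaries 12 and 13.

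### 3.1 Novelty

**One functional per label.** A norm is a maximum of linear functionals, and a sparsifier has to respect all of them at once. Our learner builds no sparsifier. From each sampled label it keeps only the functional that attains the norm of the current residual. The resulting scalar loss is exact at the current iterate and is a lower bound at the optimum. It therefore suffices to solve a scalar online problem in which the learner commits to its parameters before it sees the next row.

**From an $\ell_2$ guarantee to an $\ell_p$ guarantee.** Our main tool is an algorithm for this online problem; see Lemma 8. It writes each gradient as a least-squares combination of the rows seen so far, and accumulates the coefficients in a potential of power $p/(p-1)$. For $p\le2$, a new row that changes the coefficient of an old row also lowers the leverage of that row. Weighting the potential by leverage makes this decrease pay for the change. The initial rows then need only a *spectral* lower bound, which $O(d)$ labels provide. No $\ell_p$ subspace embedding is needed, and this is why no logarithms appear.

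## 4 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $q=p/(p-1)$ and $z^{\langle a\rangle}=\operatorname{sign}(z)|z|^a$. The Euclidean norm is $\|\cdot\|_2$, and $\succeq$ is the positive semidefinite order. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $p$, $r$ and $\kappa$ unless stated otherwise. The notation $\tilde O(\cdot)$ also hides polylogarithmic factors.

Let $x^*$ be a minimizer of $F$, and let $N(x)=(\sum_i\|A_ix\|_i^p)^{1/p}$. In the upper bound we assume that no $A_i$ is zero, since deleting a constant term from $F$ only makes the task harder. We also assume that $N$ is a norm, by restricting $x$ to a complement of its kernel.

The following classical result is used only to identify the convexity exponent of specific designs.

**Theorem 3 ([12, 22] for a single space, [10] for $\ell_p$-sums).** Let $1<s<\infty$. If every $Y_i$ is an $\ell_s$ space or a Schatten-$s$ space, of any dimension, then the design is $\max\{2,p,s\}$-convex, with a constant that depends only on $p$ and $s$.

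## 5 Active regression for sums of powers of norms

This section states the main results. All the proofs are in the appendices.

### 5.1 Choosing the labels

Let $\rho$ be a positive probability vector on $[n]$. A *probe* is a pair $(i,\xi)$, where $\xi$ is a linear functional on $Y_i$ of dual norm at most $1$. Its *row* and *response* are
$$\varphi=\rho_i^{-1/p}A_i^T\xi\in\mathbb R^d,\qquad y=\rho_i^{-1/p}\xi(b_i)\in\mathbb R.$$
The row is known in advance, and the response costs one label. For every $x$,
$$|\varphi^Tx-y|^p\le\frac{\|A_ix-b_i\|_i^p}{\rho_i},\qquad|\varphi^Tx|^p\le\frac{\|A_ix\|_i^p}{\rho_i}.\tag{1}$$

**Definition 4 (Balanced position).** A design is in *balanced position* with respect to $\rho$ if:

(i) the row of every probe satisfies $\|\varphi\|_2^2\le d$;

(ii) there are finitely many probes $(i_j,\xi_j)$, with rows $\varphi_j$ and weights $\mu_j\ge0$, such that $\sum_j\mu_j\varphi_j\varphi_j^T=I$, and $\sum_{j:\,i_j=i}\mu_j=\rho_i$ for every $i$.

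**Lemma 5.** After an invertible linear change of variables in $\mathbb R^d$, every design is in balanced position with respect to some $\rho$.

The learner starts from a coarse scalar regression problem.

**Definition 6 (Anchor).** An *anchor* is a finite list of triples $(w_j,\varphi_j,y_j)\in[0,\infty)\times\mathbb R^d\times\mathbb R$ such that
$$\|\varphi_j\|_2^2\le d,\qquad\sum_jw_j\le12,\qquad\sum_jw_j\varphi_j\varphi_j^T\succeq I.$$
Its *cost* at $x$ is $B(x)=\sum_jw_j|\varphi_j^Tx-y_j|^p$.

**Lemma 7.** Let $\mu_j,\varphi_j$ be as in Definition 4. Without reading any label, one can draw weights $w_j\ge0$ such that $\mathbb E\,w_j\le6\mu_j$ for every $j$, and the following always hold: at most $6d$ weights are nonzero, $\sum_jw_j\le12$, and $\sum_jw_j\varphi_j\varphi_j^T\succeq I$.

### 5.2 The learner

Algorithm 1 solves the scalar online problem. It keeps a list of entries, each consisting of a weight $u_j$, a row $\varphi_j$, a target $y_j$ and a coefficient $z_j$. Each iterate is a weighted least-squares fit to the targets, shifted according to the coefficients.

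> **Algorithm 1: Fit(anchor, $\eta$)**
>
> **Input:** An anchor, an accuracy $\eta\in(0,1]$, and a stream of pairs $(\psi_t,\zeta_t)\in\mathbb R^d\times\mathbb R$.
> **Output:** Iterates $x_1,x_2,\dots$ that satisfy Lemma 8.
>
> 1. If $p\le2$, set $\lambda:=\eta^{-p/2}$ and $\omega:=\frac{p-1}{4}\eta^{1-p/2}$. Otherwise set $\lambda:=d^{p/2-1}\eta^{1-p}$ and $\omega:=0$.
> 2. For every triple of the anchor, create the entry $(u_j,\varphi_j,y_j,z_j):=(\lambda d\,w_j,\varphi_j,y_j,0)$.
> 3. For $t=1,2,\dots$:
>    - Set $V:=\sum_ju_j\varphi_j\varphi_j^T$ and $\gamma_j:=1+\lambda\varphi_j^TV^{-1}\varphi_j$.
>    - Output $x_t:=V^{-1}\sum_ju_j\varphi_j\big(y_j+\gamma_jz_j^{\langle q-1\rangle}\big)$.
>    - Receive $(\psi_t,\zeta_t)$ and set $s_t:=(\psi_t^Tx_t-\zeta_t)^{\langle p-1\rangle}$.
>    - Set $z_j:=z_j-s_t\,\varphi_j^TV^{-1}\psi_t$ for every $j$.
>    - Append the entry $(\omega,\psi_t,\psi_t^Tx_t,0)$.

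**Lemma 8.** There is a constant $C_1\ge1$, depending only on $p$, with the following property. Suppose that $\|\psi_t\|_2^2\le d$ for every $t$, where $(\psi_t,\zeta_t)$ may depend on $x_1,\dots,x_t$. Then for every $T\ge1$ and $x\in\mathbb R^d$,
$$(1-C_1\eta)\sum_{t=1}^T|\psi_t^Tx_t-\zeta_t|^p\le\sum_{t=1}^T|\psi_t^Tx-\zeta_t|^p+\lambda d\,B(x).$$

Algorithm 2 runs Algorithm 1 at increasing accuracies, and anchors each run at the result of the previous one. Let $C_2=\max\{6,2\kappa^{-p/r}\}$ if $r<\infty$, and $C_2=\max\{6,2^{p+1}\}$ if $r=\infty$.

> **Algorithm 2: Learn(design, $\varepsilon$)**
>
> **Input:** An $r$-convex design and $\varepsilon\in(0,1)$.
> **Output:** A vector $\hat x$ that satisfies Theorem 9.
>
> 1. Put the design in balanced position, and obtain $\rho$ and $(\mu_j,i_j,\xi_j,\varphi_j)$.
> 2. Set $K:=\lceil\log_2(1/\varepsilon)\rceil$. For $k=0,\dots,K$, set $\varepsilon_k:=2^{-k}$, $\eta_k:=\varepsilon_k/(4C_1)$ and $T_k:=\lceil4C_2\lambda_kd\,\varepsilon_k^{p/r-1}\rceil$. Here $\lambda_k$ is the value of $\lambda$ in Algorithm 1 for $\eta=\eta_k$.
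> 3. Draw $w$ as in Lemma 7. Independently, draw $\sum_kT_k$ indices i.i.d. from $\rho$. Read the labels of these indices, and every $b_{i_j}$ with $w_j>0$.
> 4. For $k=0,\dots,K$:
>    - If $k=0$, take the anchor $(w_j,\varphi_j,y_j)_{j:\,w_j>0}$, where $y_j$ is the response of $(i_j,\xi_j)$. Otherwise take the anchor $(\mu_j,\varphi_j,\varphi_j^Tx^{(k-1)})_j$.
>    - Run Fit(anchor, $\eta_k$) for $T_k$ rounds. In round $t$, take the next drawn index $i$. Choose a probe $(i,\xi)$ with $\xi(A_ix_t-b_i)=\|A_ix_t-b_i\|_i$, and supply its row and response as $(\psi_t,\zeta_t)$.
>    - Set $x^{(k)}:=\frac1{T_k}\sum_tx_t$.
> 5. Return $\hat x:=x^{(K)}$, in the original coordinates.

**Theorem 9.** Let $p>1$, $\max\{2,p\}\le r\le\infty$ and $\varepsilon\in(0,1)$. For every $r$-convex design and every choice of labels:

(i) the output of Algorithm 2 satisfies $\mathbb E\,F(\hat x)\le(1+\varepsilon)\mathrm{OPT}$;

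(ii) the algorithm is non-adaptive and reads $O(d^{\max\{1,p/2\}}\varepsilon^{-\alpha})$ labels.

By Markov's inequality for $F(\hat x)-\mathrm{OPT}$, running it with $\varepsilon/10$ gives an $\varepsilon$-learner.

### 5.3 The lower bound

Let $\ell_r^2$ denote the plane with the $\ell_r$ norm. A design with all $Y_i=\ell_r^2$ is $r$-convex, by Theorem 3 or by convention.

**Theorem 10.** Let $p>1$, $\max\{2,p\}\le r\le\infty$ and $d\ge1$, and let $\varepsilon>0$ be below a sufficiently small constant. There is a design with all $Y_i=\ell_r^2$ on which every non-adaptive $\varepsilon$-learner needs $\Omega(d^{\max\{1,p/2\}}\varepsilon^{-\alpha})$ labels. Moreover:

(i) If $p\le2$ or $r<\infty$, the bound holds for adaptive learners.

(ii) If $p>2$ and $r=\infty$, it holds for adaptive learners whenever $\varepsilon\ge d^{-L}$ for a fixed $L>0$. The constants then depend also on $L$.

(iii) If $r=\max\{2,p\}$, the labels can be taken to be scalars.

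## 6 Applications

The following corollaries are obtained by substituting the appropriate $r$ into Theorems 9 and 10. The bounds are for the worst design in each class, and for $\varepsilon$ below a constant.

**Table 1: Results.** The number of labels for a $(1+\varepsilon)$-approximation.

| Labels | Power | Previous bound | This paper |
|---|---|---|---|
| Arbitrary norms | $1<p\le2$ | $\tilde O(d^{2-1/p})$, constant factor [14] | $\Theta(d/\varepsilon^{1+p/2})$ |
| Arbitrary norms | $p>2$ | $\tilde O(d^{p/2})$, constant factor, smooth norms only [14] | $\Theta(d^{p/2}/\varepsilon^p)$ |
| Scalars | $1<p<2$ | $\tilde O(d/\varepsilon)$ [18] | $\Theta(d/\varepsilon)$ |
| Scalars | $p>2$ | $\tilde O(d^{p/2}/\varepsilon^{p-1})$ [24] | $\Theta(d^{p/2}/\varepsilon^{p-1})$ |

**Corollary 11 (Arbitrary norms).** Non-adaptive active regression with arbitrary norms takes $\Theta(d/\varepsilon^{1+p/2})$ labels for $1<p\le2$, and $\Theta(d^{p/2}/\varepsilon^p)$ labels for $p\ge2$. The same holds for adaptive learners if $p\le2$ or $\varepsilon\ge d^{-O(1)}$.

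This is the case $r=\infty$. Scalar labels have $r=\max\{2,p\}$, by Theorem 3 with $s=2$.

**Corollary 12 ($\ell_p$-Regression).** With or without adaptivity, active $\ell_p$-regression takes $\Theta(d/\varepsilon)$ labels for $1<p\le2$, and $\Theta(d^{p/2}/\varepsilon^{p-1})$ labels for $p\ge2$.

**Corollary 13 ($\ell_s$ and Schatten labels).** Let $1<s<\infty$ and $r=\max\{2,p,s\}$. With or without adaptivity, active regression with labels in $\ell_s$ spaces, or in Schatten-$s$ spaces, takes $\Theta(d^{\max\{1,p/2\}}\varepsilon^{-\alpha})$ labels. The constants depend only on $p$ and $s$.

For the last lower bound, use Theorem 10(iii) if $s\le\max\{2,p\}$. Otherwise use $\ell_s^2$, which is also the space of diagonal $2\times2$ matrices under the Schatten-$s$ norm.

## 7 Conclusions and open problems

For active regression, arbitrary norms cost no more in terms of $d$ than scalar labels do, and uniform convexity determines the dependence on $\varepsilon$. Smoothness plays no role. Our learner does not construct a sparsifier, so these results do not answer the sparsification question of [14] itself.

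We leave three problems open. First, our constants grow as $p\to1$, and the method does not cover $p=1$. Second, when $p>2$, $r=\infty$ and $\varepsilon$ is superpolynomially small in $d$, we have not ruled out a gain from adaptivity. Third, each round needs only a least-squares solve and a norming functional, but finding the balanced position involves maximizing quadratic forms over dual unit balls. We make no claim about the running time of that step for general norms.

## Appendix A. Existence of the balanced position and the anchor

The two arguments in this appendix adapt those of [14, 16] and [3, 7], respectively.

### A.1 Proof of Lemma 5

Let $K_i=\{A_i^T\xi:\xi\text{ has dual norm at most }1\}$. This set is compact and contains a nonzero vector. For $S\succ0$ define
$$\tau_i(S)=\max_{f\in K_i}f^TSf>0,\qquad\Psi(S)=\frac2p\sum_i\tau_i(S)^{p/2}-\frac1d\log\det S.$$

**The minimum is attained.** Let $\Lambda$ be the largest eigenvalue of $S$, with unit eigenvector $e$. Then $\tau_i(S)\ge\Lambda\|A_ie\|_i^2$, and so
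$$\Psi(S)\ge\tfrac2p\Lambda^{p/2}N(e)^p-\log\Lambda.$$
Since $N$ is a norm, $\Psi\to\infty$ as $\Lambda\to\infty$. Also $\Psi\to\infty$ as $\det S\to0$. Hence $\Psi$ has a minimizer $S\succ0$.

Replace every $A_i$ by $A_i(dS)^{1/2}$. This reparametrizes $\Psi$ and shifts it by a constant, and the minimizer becomes $I/d$. From now on, $\tau_i=\max_{f\in K_i}\|f\|_2^2/d$, and $K_i^*$ denotes the set where this maximum is attained.

**The optimality condition.** The one-sided derivative of $\tau_i$ at $I/d$ in a symmetric direction $H$ is $\max_{f\in K_i^*}f^THf$. Minimality gives
$$\sum_i\tau_i^{p/2-1}\max_{f\in K_i^*}f^THf\ge\operatorname{tr}H\qquad\text{for every symmetric }H.$$
The left side is the support function of the compact convex set $\sum_i\tau_i^{p/2-1}\operatorname{conv}\{ff^T:f\in K_i^*\}$. By the separation theorem, this set contains $I$. Thus
$$I=\sum_i\tau_i^{p/2-1}\sum_a\theta_{ia}f_{ia}f_{ia}^T$$
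for finitely many $f_{ia}\in K_i^*$ and $\theta_{ia}\ge0$, with $\sum_a\theta_{ia}=1$ for every $i$. Taking traces gives $\sum_i\tau_i^{p/2}=1$.

Set $\rho_i=\tau_i^{p/2}$. The rows of probes are exactly the vectors $f/\sqrt{\tau_i}$ with $f\in K_i$, which proves Definition 4(i). The rows $f_{ia}/\sqrt{\tau_i}$, with weights $\rho_i\theta_{ia}$, give Definition 4(ii). ∎

### A.2 Proof of Lemma 7

Start with $w=0$ and $M=dI$. We perform $6d$ steps, maintaining $M\succ0$ and $\operatorname{tr}M^{-1}=1$.

The invariant implies $M\succeq I$. Hence $Z=(M-\frac13I)^{-1}$ satisfies $M^{-1}\prec Z\preceq\frac32M^{-1}$. Since $Z-M^{-1}=\frac13ZM^{-1}$, we have
$$0<\operatorname{tr}Z-1\le\tfrac13\operatorname{tr}Z^2,\qquad\operatorname{tr}Z\le\tfrac32.$$
Define
$$g_j=\frac{\varphi_j^TZ^2\varphi_j}{\operatorname{tr}Z-1}-\varphi_j^TZ\varphi_j .$$
By Definition 4(ii), $\sum_j\mu_jg_j\ge3-\frac32$. Since $\sum_j\mu_j=1$, it follows that $\Gamma:=\sum_{j:\,g_j\ge1/2}\mu_jg_j\ge1$.

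Choose an index $j$ with $g_j\ge\frac12$, with probability $\mu_jg_j/\Gamma$. Update
$$w_j:=w_j+\frac1{d\,g_j},\qquad M:=M-\frac13I+\frac{\varphi_j\varphi_j^T}{g_j}.$$
The new matrix is positive definite. By the Sherman–Morrison formula, the trace of its inverse is
$$\operatorname{tr}Z-\frac{\varphi_j^TZ^2\varphi_j}{g_j+\varphi_j^TZ\varphi_j}=\operatorname{tr}Z-(\operatorname{tr}Z-1)=1.$$

After $6d$ steps, $0\prec M=-dI+d\sum_jw_j\varphi_j\varphi_j^T$, which gives the spectral bound. Each step changes one weight, by at most $2/d$, and increases $w_j$ by at most $\mu_j/d$ in expectation. The remaining claims follow. ∎

## Appendix B. Proofs for the upper bound

In this appendix, $C,C',C''$ denote constants that depend only on $p$.

### B.1 Proof of Lemma 8

Fix $x$. At the start of each round, and after the last one, define
$$G=\sum_ju_jz_j(\varphi_j^Tx-y_j),\qquad P=\frac1q\sum_ju_j\gamma_j|z_j|^q,$$
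where the $\gamma_j$ are computed from the current list. Both quantities are initially zero.

**Claim 14.** Let $\Delta G$ and $\Delta P$ be the changes during round $t$. Then
$$s_t\psi_t^T(x_t-x)\le\Delta G-\Delta P+C\eta|s_t|^q.$$

*Proof.* Write $s=s_t$ and $\psi=\psi_t$, and let primes denote values after the round. The appended entry has $z=0$ and contributes to neither $G$ nor $P$. All the sums below are therefore over the old entries.

Put $\beta_j=\varphi_j^TV^{-1}\psi$ and $\delta_j=z_j'-z_j=-s\beta_j$. We have $V\succeq\lambda dI$, and every row has squared length at most $d$. Hence
$$1\le\gamma_j'\le\gamma_j\le2,\qquad|\beta_j|\le\frac1\lambda,\qquad\sum_ju_j\beta_j^2=\psi^TV^{-1}\psi\le\frac1\lambda.\tag{2}$$

Since $\sum_ju_j\beta_j\varphi_j=\psi$, we have $\Delta G=-s\psi^Tx+s\sum_ju_j\beta_jy_j$. By the definition of $x_t$, we have $\psi^Tx_t=\sum_ju_j\beta_j(y_j+\gamma_jz_j^{\langle q-1\rangle})$. Together these give
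$$s\psi^T(x_t-x)=\Delta G-\sum_ju_j\gamma_jz_j^{\langle q-1\rangle}\delta_j .$$
Define the Taylor remainder
$$R_j=\tfrac1q|z_j'|^q-\tfrac1q|z_j|^q-z_j^{\langle q-1\rangle}\delta_j.$$
Expanding $\Delta P$, we obtain the identity
$$s\psi^T(x_t-x)=\Delta G-\Delta P+E,\qquad E=\sum_ju_j\Big(\gamma_jR_j-\frac{\gamma_j-\gamma_j'}{q}|z_j'|^q\Big).$$
It remains to show that $E\le C\eta|s|^q$.

**The case $p>2$.** Here $1<q<2$, so $z\mapsto z^{\langle q-1\rangle}$ is $(q-1)$-Hölder with constant at most $2$. Thus $R_j\le2|\delta_j|^q$. Since $\omega=0$, we have $\sum_ju_j\le12\lambda d$. By (2) and Hölder's inequality,
$$E\le4|s|^q\sum_ju_j|\beta_j|^q\le4|s|^q(12\lambda d)^{1-q/2}\lambda^{-q/2}\le C\,d^{1-q/2}\lambda^{1-q}|s|^q.$$
Using $p+q=pq$, the choice $\lambda=d^{p/2-1}\eta^{1-p}$ gives $d^{1-q/2}\lambda^{1-q}=\eta$.

**The case $p\le2$.** Here $q\ge2$ and $\omega\le\lambda$. By Taylor's theorem,
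$$\gamma_jR_j\le(q-1)\delta_j^2(|z_j'|+|\delta_j|)^{q-2}\le C'\beta_j^2\big(s^2|z_j'|^{q-2}+|s|^q|\beta_j|^{q-2}\big).\tag{3}$$
By the Sherman–Morrison formula and (2),
$$\gamma_j-\gamma_j'=\frac{\lambda\omega\beta_j^2}{1+\omega\psi^TV^{-1}\psi}\ge\frac{\lambda\omega\beta_j^2}{2}.\tag{4}$$
For every real $z$,
$$C's^2|z|^{q-2}-\frac{\lambda\omega}{2q}|z|^q\le C''(\lambda\omega)^{1-q/2}|s|^q.\tag{5}$$
Indeed, if $z^2\ge2qC's^2/(\lambda\omega)$, the left side is nonpositive. Otherwise its first term is at most the right side.

Also, $|\beta_j|^{q-2}\le\lambda^{2-q}\le(\lambda\omega)^{1-q/2}$. Combining this with (3)–(5), and then using (2), gives
$$E\le(C'+C'')(\lambda\omega)^{1-q/2}|s|^q\sum_ju_j\beta_j^2\le(C'+C'')\lambda^{-q/2}\omega^{1-q/2}|s|^q.$$
The exponent of $\eta$ in $\lambda^{-q/2}\omega^{1-q/2}$ is $\frac{pq}4+(1-\frac p2)(1-\frac q2)=1$. This proves the claim. ∎

Let $h_t=\psi_t^Tx_t-\zeta_t$ and $e_t=\psi_t^T(x-x_t)$. Then $|s_t|^q=|h_t|^p$ and $\psi_t^Tx-\zeta_t=h_t+e_t$. By convexity,
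$$D_t:=\tfrac1p|h_t+e_t|^p-\tfrac1p|h_t|^p-s_te_t\ge0.$$

**Claim 15.** For every $t$, we have $\omega|e_t|^p\le D_t+\eta|h_t|^p$.

*Proof.* If $p>2$, then $\omega=0$ and there is nothing to prove. Let $p\le2$. If $|e_t|\le\sqrt\eta\,|h_t|$, then $\omega|e_t|^p\le\eta|h_t|^p$. Otherwise $|h_t|+|e_t|\le2|e_t|/\sqrt\eta$, and
$$D_t=(p-1)e_t^2\int_0^1(1-v)|h_t+ve_t|^{p-2}\,dv\ge\frac{p-1}2e_t^2\Big(\frac{2|e_t|}{\sqrt\eta}\Big)^{p-2}\ge\omega|e_t|^p.\qquad∎$$

We now finish the proof of Lemma 8. After round $T$, Young's inequality and $\gamma_j\ge1$ give
$$G-P\le\frac1p\sum_ju_j|\varphi_j^Tx-y_j|^p=\frac1p\Big(\lambda d\,B(x)+\omega\sum_t|e_t|^p\Big).$$
The left side of Claim 14 equals $-s_te_t$. Summing that claim over $t$ and applying Claim 15 yields
$$\frac1p\sum_t\big(|h_t|^p-|h_t+e_t|^p\big)=\sum_t(-s_te_t-D_t)\le\frac{\lambda d}pB(x)+(C+1)\eta\sum_t|h_t|^p.$$
This is the lemma, with $C_1=p(C+1)$. ∎

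### B.2 Proof of Theorem 9

**Claim 16.** For every $x$, we have $N(x-x^*)^p\le2^pF(x)$. If $r<\infty$, then also
$$N(x-x^*)^p\le\kappa^{-p/r}F(x)^{1-p/r}\big(F(x)-\mathrm{OPT}\big)^{p/r}.$$

*Proof.* Let $u=(A_ix-b_i)_i$, $v=(A_ix^*-b_i)_i$ and $R=F(x)^{1/p}$. In the norm of Definition 2, $\|v\|\le\|u\|=R$ and $\|u-v\|=N(x-x^*)$. The first bound is the triangle inequality, and it also settles the case $R=0$.

Suppose that $R>0$. The vector $(u+v)/2$ is the residual of $(x+x^*)/2$, so its norm is at least $\|v\|$. Applying Definition 2 to $u/R$ and $v/R$ gives
$$\kappa\Big(\frac{N(x-x^*)}R\Big)^r\le1-\frac{\|v\|}R\le1-\frac{\mathrm{OPT}}{F(x)}.$$
Rearranging proves the second bound. ∎

**One run of Algorithm 1.** Let $B_k$ be the cost of the anchor in run $k$. The supplied rows have squared length at most $d$, by Definition 4(i). If $i$ is the index used in round $t$, then the choice of probe and (1) give
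$$|\psi_t^Tx_t-\zeta_t|^p=\frac{\|A_ix_t-b_i\|_i^p}{\rho_i},\qquad|\psi_t^Tx^*-\zeta_t|^p\le\frac{\|A_ix^*-b_i\|_i^p}{\rho_i}.$$
The index $i$ has law $\rho$ and is independent of $x_t$. So the two right sides have expectations $\mathbb E\,F(x_t)$ and $\mathrm{OPT}$. Taking expectations in Lemma 8 and using the convexity of $F$, we get
$$\Big(1-\frac{\varepsilon_k}4\Big)\mathbb E\,F(x^{(k)})\le\mathrm{OPT}+\frac{\lambda_kd}{T_k}\,\mathbb E\,B_k(x^*).\tag{6}$$

**Proof of (i).** We show by induction on $k$ that
$$\mathbb E\,B_k(x^*)\le C_2\varepsilon_k^{p/r}\mathrm{OPT}\qquad\text{and}\qquad\mathbb E\,F(x^{(k)})\le(1+\varepsilon_k)\mathrm{OPT}.$$
The first inequality implies the second. Indeed, by the choice of $T_k$ it bounds the right side of (6) by $(1+\varepsilon_k/4)\mathrm{OPT}$, and $(1+\varepsilon_k/4)/(1-\varepsilon_k/4)\le1+\varepsilon_k$.

For $k=0$, Lemma 7, inequality (1) and Definition 4(ii) give
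$$\mathbb E\,B_0(x^*)\le6\sum_j\mu_j|\varphi_j^Tx^*-y_j|^p\le6\,\mathrm{OPT}.$$
For $k\ge1$, inequality (1) and Definition 4(ii) give $B_k(x^*)\le N(x^{(k-1)}-x^*)^p$. By induction,
$$\mathbb E\,F(x^{(k-1)})\le(1+2\varepsilon_k)\mathrm{OPT}\le2\,\mathrm{OPT}.$$
If $r=\infty$, Claim 16 now gives $\mathbb E\,B_k(x^*)\le2^{p+1}\mathrm{OPT}$. If $r<\infty$, then $p/r\le1$, so Claim 16 and Hölder's inequality give
$$\mathbb E\,B_k(x^*)\le\kappa^{-p/r}(2\,\mathrm{OPT})^{1-p/r}(2\varepsilon_k\mathrm{OPT})^{p/r}=2\kappa^{-p/r}\varepsilon_k^{p/r}\mathrm{OPT}.$$
This completes the induction. Since $\varepsilon_K\le\varepsilon$, part (i) follows.

**Proof of (ii).** All the queries are chosen in Line 3, before any label is seen. By the choice of $\lambda_k$, we have $T_k=O(d^{\max\{1,p/2\}}2^{k\alpha})$. Since $\alpha\ge1$ and $2^K\le2/\varepsilon$, the total number of labels is at most
$$6d+\sum_kT_k=O\big(d^{\max\{1,p/2\}}\varepsilon^{-\alpha}\big).\qquad∎$$

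## Appendix C. Proof of Theorem 10

In both constructions, the model predicts only the first coordinate of a label. The second coordinate is an unavoidable error, which makes the loss of that example nearly flat around the origin. Let $T$ be the number of labels of an $\varepsilon$-learner. We may assume that no label is read twice.

### C.1 The case $p\le2$

Set
$$\beta=\sqrt{640\varepsilon}\le\tfrac12,\qquad c=\beta^{1-2/r},\qquad\pi=c^p\le1.$$
For each coordinate $l\in[d]$, take $m$ examples with the map $x\mapsto(x_l,0)$. Draw $\theta\in\{\pm1\}^d$ uniformly. Given $\theta$, draw all the labels independently. A label of coordinate $l$ equals $(0,c)$ with probability $1-\pi$, and $(\pm1,0)$ with probability $\pi(1\pm\theta_l\beta)/2$. If $r=2$, then $\pi=1$, so the labels are scalars.

**A good solution reveals most signs.** The expected loss of an example of coordinate $l$, at $x_l=v$, is
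$$f_l(v)=(1-\pi)\|(v,c)\|_r^p+\pi\,\frac{|1+v|^p+|1-v|^p}2-\pi\theta_l\beta\,\frac{|1+v|^p-|1-v|^p}2.$$
We have $f_l(0)\le2\pi$. If $\theta_lv\le0$, each of the three terms is at least its value at zero, so $f_l(v)\ge f_l(0)$.

For $v=\beta/4$, the following bounds hold:
$$\|(v,c)\|_r^p\le\pi\Big(1+\frac{\beta^2}{16}\Big),\qquad\frac{(1+v)^p+(1-v)^p}2\le1+v^2,\qquad\frac{(1+v)^p-(1-v)^p}2\ge v.$$
The first uses $(v/c)^r=\beta^2/4^r$ and $p\le r$ when $r$ is finite, and $v\le c$ when $r=\infty$. The second follows from Jensen's inequality and $p\le2$. The third holds since $p\ge1$. Therefore
$$f_l(\theta_l\beta/4)\le f_l(0)-\pi\beta^2/8.$$

Call a coordinate $l$ *wrong* if $\theta_l\hat x_l\le0$, and let $W$ be the number of wrong coordinates. With $f(x)=\sum_lf_l(x_l)$, we have shown that
$$f(\hat x)-\min f\ge W\pi\beta^2/8,\qquad\min f\le2\pi d.$$

Take $m$ so large that, with probability at least $0.99$, the frequency of every label in every coordinate is within a factor $1\pm\varepsilon$ of its probability. On this event, $F/m$ is within a factor $1\pm\varepsilon$ of $f$ everywhere. If the learner also succeeds, then
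$$f(\hat x)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\min f\le(1+4\varepsilon)\min f,$$
and so $W\le64\varepsilon d/\beta^2=d/10$. Both events hold with probability at least $0.89$, and hence $\mathbb E\,W\le0.21d$.

**Revealing the signs takes many labels.** Let $T_l$ be the number of queries to coordinate $l$. Let $Q_\pm$ be the joint law of the other signs, the learner's randomness and its transcript, given $\theta_l=\pm1$.

The two label distributions of coordinate $l$ have Kullback–Leibler divergence $\pi\beta\log\frac{1+\beta}{1-\beta}\le3\pi\beta^2$, in either direction. Pinsker's inequality and the chain rule give
$$4\,\mathrm{TV}(Q_+,Q_-)^2\le\mathrm{KL}(Q_+\|Q_-)+\mathrm{KL}(Q_-\|Q_+)\le6\pi\beta^2\,\mathbb E\,T_l.$$
Coordinate $l$ is wrong with probability at least $(1-\mathrm{TV}(Q_+,Q_-))/2$. Summing over $l$ and using the Cauchy–Schwarz inequality,
$$0.21d\ge\mathbb E\,W\ge\frac d2\Big(1-\sqrt{\frac{3\pi\beta^2T}{2d}}\Big).$$
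Thus $T\ge d/(5\pi\beta^2)=\Omega(d\,\varepsilon^{-\alpha})$, even for adaptive learners. ∎

### C.2 The case $p>2$

As in the scalar lower bounds of [18, 24], we hide one large label among nearly orthogonal examples. We use the following standard construction [9].

**Claim 17.** For all integers $d,k\ge1$, there is a list of $D\ge d^{k/4}$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $2k/\sqrt d$ in absolute value.

*Proof.* If $d<4$, any unit vectors will do. Otherwise choose a prime $m\in[\sqrt d/2,\sqrt d]$, and note that $m\ge\max\{2,\sqrt d/2\}\ge d^{1/4}$. For each of the $m^k$ polynomials of degree less than $k$ over $\mathbb F_m$, take the normalized indicator of its graph in $\mathbb F_m^2$. Two such graphs share fewer than $k$ points, so the inner products are at most $k/m$. ∎

**The design.** Apply Claim 17 with $k=\lceil2r\rceil$ if $r<\infty$, and with $k=\lceil2p+4Lp\rceil$ if $r=\infty$. Here we take $L=0$ for the non-adaptive statement. Set
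$$\chi=\frac{2k}{\sqrt d},\qquad t=6\varepsilon,\qquad c=t\chi\,\varepsilon^{-1/r},\qquad n=\lfloor c^{-p}\rfloor.$$
For small $\varepsilon$ we have $t,c\le1$, and so $n=\Omega(d^{p/2}\varepsilon^{-\alpha})$.

Assign the $D$ vectors cyclically to the $n$ examples. Let $a_j$ be the vector of example $j$, and let $A_jx=(a_j^Tx,0)$. Two examples are *twins* if they receive the same element of the list. Every example has fewer than $n/D$ twins. In the setting of part (ii), $n\le d^{p/2+Lp}\le D$, so there are no twins.

**The labels.** Draw $i\in[n]$ and $\theta\in\{\pm1\}$ uniformly and independently. Let $b_i=(\theta,0)$, and let $b_j=(0,c_j)$ for $j\ne i$. Here $c_j=c$, except that $c_j=\max\{c,t\}$ when $r=\infty$ and $j$ is a twin of $i$. When $r=\infty$ we have $nt^p\le\chi^{-p}\le D$, so this exception adds at most $1$ to $F(0)$. In all cases,
$$F(0)=1+\sum_{j\ne i}c_j^p\le3.$$

**A good solution reveals $\theta$.** Move from $0$ to $\theta ta_i$. The loss of example $i$ drops from $1$ to $(1-t)^p\le1-t$. If $r=\infty$, the other losses do not change, since $t|a_j^Ta_i|\le c_j$. If $r<\infty$, then since $p\le r$, their total increase is at most
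$$c^p\sum_{j\ne i}\Big(\frac{t|a_j^Ta_i|}c\Big)^r\le c^pn\Big(\frac1D+\chi^r\Big)\Big(\frac tc\Big)^r\le2\Big(\frac{t\chi}c\Big)^r=2\varepsilon,$$
where we used $1/D\le d^{-r/2}\le\chi^r$.

Hence $\mathrm{OPT}\le F(0)-4\varepsilon$, and so $(1+\varepsilon)\mathrm{OPT}<F(0)$. On the other hand, if $\theta a_i^Tx\le0$, then every term of $F(x)$ is at least its value at $0$. A successful learner must therefore return $\hat x$ with $\theta a_i^T\hat x>0$.

**Revealing $\theta$ takes many labels.** A non-adaptive learner reads $b_i$ with probability at most $T/n$. The same holds for an adaptive learner in the settings of parts (i) and (ii). There, all the other labels equal $(0,c)$. So until it reads $b_i$, the learner follows its run on the constant labeling $(0,c)$, and that run is independent of $i$.

If $b_i$ is not read, then $(i,\hat x)$ is independent of $\theta$, and the learner fails with conditional probability at least $\frac12$. Thus $\frac12(1-T/n)\le\frac1{10}$, which gives $T\ge4n/5$.

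Finally, if $r=p$, the second coordinates only add a nonnegative constant to $F$. An $\varepsilon$-learner for the scalar problem obtained by deleting them is therefore an $\varepsilon$-learner for this design. This proves part (iii) for $p>2$ and completes the proof of Theorem 10. ∎
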